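# Convexity of low-risk chance constraints under location–scale mixtures of a log-concave kernel

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic programming; Two-sided chance constraint; Mixture distribution; Log-concavity; AC optimal power flow

## Abstract

Mixture distributions are a common model for skewed renewable forecast errors. Under a Gaussian mixture with proportional covariances, a two-sided chance constraint (TCC) is known to be convex when the risk level $\epsilon$ is at most half of the smallest weight $w$. The proof requires all one-dimensional projections of a component to have the same shape. In this paper, we remove that requirement. We consider location–scale mixtures of any log-concave kernel whose one-dimensional projections have continuous densities. We treat one-sided constraints for all such kernels, and TCCs for the centrally symmetric ones. We show that a suitable cap on the tail probabilities of the components gives a convex inner approximation. It is exact below a risk threshold that does not depend on the locations or scales. For a fixed kernel with exponential tails, a threshold linear in $w$ suffices. For kernels whose log-density has bounded curvature relative to the covariance, a dimension-free threshold of order $w^2$ suffices, up to a logarithmic factor. The exponent 2 is optimal over this class for one-sided constraints. For the symmetric kernels in the class, the exponent improves to $3/2$, while $7/5$ is not sufficient.

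## 1. Introduction

Wind and solar generation make the flows and voltages of a power system uncertain when dispatch decisions are taken. Chance-constrained optimal power flow addresses this by requiring each operating limit to hold with a prescribed probability (Bienstock, Chertkov, & Harnett, 2014; Lubin, Dvorkin, & Roald, 2019). Since the response of the generators is optimized as well, the decisions multiply the forecast errors. The convexity of the model then depends on the error distribution, which is often far from Gaussian (Hodge et al., 2012).

For a Gaussian distribution and $\epsilon\le 1/2$, a one-sided chance constraint (OCC) is convex (Kataoka, 1963), and so is a TCC (Lubin, Bienstock, & Vielma, 2015). Fathabad, Cheng, Pan, & Yang (2022) extend the latter result to Gaussian mixtures with proportional covariances and apply it to two-sided chance-constrained AC optimal power flow (TCC-ACOPF). By keeping every component mean within the limits, they obtain a convex inner approximation, which is exact for $\epsilon\le w/2$.

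Other work on mixtures and on convexity at low risk also relies on special structure. Hu, Sun, & Zhu (2022) develop algorithms for general Gaussian mixtures, and Peng, Yadav, Lisser, & Singh (2021) consider elliptical components. Convexity at small risk levels is known, under further conditions, for elliptical distributions (van Ackooij & Malick, 2019) and normal mean-variance mixtures (Zhang & Lisser, 2025). It is also known for separable constraints, in which decisions do not multiply random variables (Henrion & Strugarek, 2008; Zhang & Lisser, 2026).

The principal general result is that an OCC is convex under a symmetric log-concave distribution when $\epsilon\le1/2$ (Lagoa, Li, & Sznaier, 2005). It rests on the floating body theorem of Meyer & Reisner (1991); see also Bobkov (2010) and Nagy, Schütt, & Werner (2019). That theorem does not apply to mixtures. A mixture is generally neither symmetric nor log-concave, and a sum of functions with convex sublevel sets need not have convex sublevel sets.

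We ask whether the convexity found by Fathabad et al. (2022) is due to the Gaussian density or only to the common shape of the components. Their proof writes all tail probabilities as perspectives of one function, with the standard deviation as a common scale. A general kernel has no such scale. Nevertheless, we show that a common log-concave shape is enough at low risk. Our proof compares parallel sections of the kernel by monotone transport. A component far in the tail can disturb convexity only by an amount quadratic in its log-density deficit, while its influence decays exponentially in that deficit.

Our contributions are the following. The positive results assume a log-concave kernel with continuous one-dimensional marginal densities and, for a TCC, that the kernel is symmetric. The mixture itself may be skewed and multimodal.

- We give a convex inner approximation for every location–scale mixture. It is exact below a positive risk threshold depending only on the kernel and $w$ (Theorems 1 and 2). To our knowledge, no such result was available for mixtures of general log-concave kernels.
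- We obtain a threshold linear in $w$ for each kernel with exponential tails. For kernels of bounded curvature, we obtain explicit dimension-free thresholds of order $w^2$, and $w^{3/2}$ under symmetry, up to logarithmic factors (Theorem 2).
- We prove that the exponent 2 is optimal for OCCs over the bounded-curvature class. We also show that the Gaussian exponent 1 fails over this class even under symmetry (Theorem 3).

Section 2 presents the model. Section 3 proves the convexity results, and Section 4 establishes their limits. Section 5 concludes.

## 2. Mathematical model

### 2.1. TCC-ACOPF

In the model of Fathabad et al. (2022), the power flow equations are linearized, the response policies are affine, and each apparent power limit is approximated by two TCCs. The resulting problem minimizes a convex cost over a convex set, subject to finitely many constraints

$$
\mathbb P\big(l_b\le h_1(x)^\top\xi+h_0(x)\le u_b\big)\ge 1-\epsilon. \tag{1}
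$$

Here $\xi\in\mathbb R^n$ is the forecast error, $n\ge2$, $\epsilon\in(0,1)$, and $h_1,h_0,l_b,u_b$ are affine in the decision $x$. Deleting the lower limit gives an OCC. We use no other feature of the power system.

### 2.2. Kernel mixtures

We write $[K]=\{1,\dots,K\}$ and make the following assumption.

**Assumption 1.** With probability $w_k>0$, $k\in[K]$, the vector $\xi$ is distributed as $\mu_k+s_k\zeta$, where $\mu_k\in\mathbb R^n$ and $s_k>0$. The *kernel* $\zeta$ has a log-concave density, and $a^\top\zeta$ has a continuous density $f_a$ for every $a\ne0$.

The last condition holds if $\zeta$ has a continuous density or is uniform on a strictly convex body. We set $w=\min_k w_k$ and define

$$
G(a,u)=\mathbb P(a^\top\zeta>u),\qquad
\delta(\tau)=\sup\left\{\frac{f_a(u)}{\max f_a}:\ a\ne0,\ G(a,u)\le\tau\right\}.
$$

If $\delta(\tau)<1$, every $u$ with $G(a,u)\le\tau$ lies strictly to the right of all modes of $f_a$.

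**Definition 1.** The kernel is *symmetric* if $\zeta$ and $-\zeta$ have the same law. It has *exponential tails* if $D=\{v:\mathbb E e^{v^\top\zeta}<\infty\}$ is bounded. For $\kappa\ge1$, it is *$\kappa$-smooth* if its density is $e^{-W}$ with $W\in C^2(\mathbb R^n)$ and, for some $\Sigma\succ0$,

$$
\operatorname{Cov}(\zeta)\preceq\Sigma,\qquad 0\preceq\nabla^2W\preceq\kappa\Sigma^{-1}.
$$

For example, invertible linear images of independent Laplace, logistic or hyperbolic variables have exponential tails. In the logistic case they are $\pi^2/6$-smooth in every dimension.

We use the following known facts.

- **(F1)** Marginals and convolutions of log-concave densities are log-concave (Prékopa, 1973).
- **(F2)** A log-concave density is bounded by $Ce^{-c\|z\|}$ for some $c,C>0$. If log-concave densities converge in distribution to a continuous density, they converge uniformly (Cule & Samworth, 2010, Lemma 1 and Proposition 2).
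- **(F3)** A real log-concave variable $Z$ with mean zero and variance one satisfies $\mathbb P(|Z|>t)\le e^{1-t}$ for $t\ge0$ (Lovász & Vempala, 2007, Lemma 5.17).

**Lemma 1.** *We have $\delta(\tau)\to0$ as $\tau\downarrow0$. If $\zeta$ has exponential tails, there are $\tau_0>0$ with $\delta(\tau_0)<e^{-3}$ and numbers $r(a)>0$ with the following property. Whenever $a\neq0$ and $G(a,u)\le\tau_0$, the quantity $H_a(u)=\ln(f_a(0)/f_a(u))$ satisfies*

$$
u>0,\qquad H_a(u)>8,\qquad \tfrac23r(a)<H_a(u)/u\le r(a).
$$

**Proof.** By scaling, we consider unit vectors only. By (F2), $a\mapsto f_a$ is continuous in the uniform norm.

If the first claim fails, there are $a_i\to a$ and $u_i$ such that $G(a_i,u_i)\to0$ while $f_{a_i}(u_i)$ stays away from zero. Then $(u_i)$ is bounded. A limit point $u$ has $f_a(u)>0$ and $G(a,u)=0$, which contradicts the continuity of $f_a$.

For the second claim, let $r(a)=\sup\{r:ra\in D\}$. The set $D$ is a bounded convex neighborhood of zero. Hence $r(a)\ge r_0>0$ and $\mathbb E e^{3r(a)a^\top\zeta/4}\le C$, uniformly in $a$. Each $a^\top\zeta$ is unbounded in both directions, so $f_a>0$ everywhere, and $f_a(0)\ge c>0$ by compactness.

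The function $H_a$ is convex with $H_a(0)=0$. If $H_a(u)/u>r(a)$ for some $u>0$, then $ra\in D$ for some $r>r(a)$, which is impossible. If $H_a(u)/u\le\frac23r(a)$, then $f_a(x)\ge ce^{-2r(a)x/3}$ on $[0,u]$, and therefore $C\ge cu$. All the required inequalities thus hold for $u>u_*:=\max\{C/c,12/r_0\}$. It remains to choose a positive $\tau_0<\min_{\|a\|=1}G(a,u_*)$ with $\delta(\tau_0)<e^{-3}$. □

## 3. Reformulation techniques for kernel mixtures

Define the affine functions

$$
u_k^+(x)=\frac{u_b-h_0(x)-h_1(x)^\top\mu_k}{s_k},\qquad
u_k^-(x)=\frac{h_0(x)+h_1(x)^\top\mu_k-l_b}{s_k}.
$$

For a *cap* $\tau\in(0,1)$, consider the system

$$
\sum_{k=1}^K w_k\Big(G\big(h_1(x),u_k^+(x)\big)+G\big(h_1(x),u_k^-(x)\big)\Big)\le\epsilon, \tag{2a}
$$

$$
G\big(h_1(x),u_k^\pm(x)\big)\le\tau,\qquad \forall\,k\in[K]. \tag{2b}
$$

For a symmetric kernel, (2a) is equivalent to (1). For an OCC, we delete all terms containing $u_k^-$, and the equivalence needs no symmetry. With a Gaussian kernel and $\tau=1/2$, system (2) is the approximation of Fathabad et al. (2022, Proposition 1).

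### 3.1. Convex approximation

We show that (2) is convex under any one of the following conditions.

- **(C1)** $\delta(\tau)<e^{-3}w$.
- **(C2)** $\delta(\tau)<\min\{e^{-3},\sqrt\epsilon/8\}$.
- **(C3)** The kernel has exponential tails and $\tau\le\tau_0$.
- **(C4)** The kernel is symmetric and $\delta(\tau)<e^{-6}\sqrt{w/\Lambda}$, where $\Lambda=\ln(e/w)$.

Each weight occurs twice in (2a), so the next proposition allows a total weight of two.

**Proposition 1.** *Let $\zeta$ be as in Assumption 1, let $w_1,\dots,w_N\in[w,1]$ have sum at most 2, and let $\epsilon,\tau\in(0,1)$. Under any one of (C1)–(C4),*

$$
\mathcal C=\Big\{(a,u)\in\mathbb R^n\times\mathbb R^N:\ \sum_{k=1}^Nw_kG(a,u_k)\le\epsilon,\ \ G(a,u_k)\le\tau\ \ \forall k\in[N]\Big\}
$$

*is a closed convex cone.*

The proof uses three lemmas about planar densities, in which $x$ and $y$ denote scalar coordinates. We call a density $p=e^{-W}$ on $\mathbb R^2$ *regular* if $W$ is smooth and $cI\preceq\nabla^2W\preceq CI$ for some $c,C>0$.

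Let $(X,Y)$ have a regular density, and let $f$ be the density of $X$. Let $Y_x$ have the conditional law of $Y$ given $X=x$, with mean $m(x)$ and variance $V(x)$. For $u>0$, set

$$
H(u)=\ln\frac{f(0)}{f(u)},\qquad \vartheta(u)=\frac{m(u)-m(0)}{u},\qquad \sigma(u)=\frac{\sqrt{V(u)}}{u}.
$$

By (F1), $H$ is convex, so $H(u)/u$ is nondecreasing. The increasing map $T_u$ that sends the law of $Y_u$ to that of $Y_0$ is a smooth diffeomorphism of $\mathbb R$, and

$$
p(0,T_u(y))\,T_u'(y)=e^{H(u)}p(u,y). \tag{3}
$$

The first two lemmas adapt the transport proof of the Prékopa–Leindler inequality (see McCann, 1997). The first bounds the curvature contributed by one component.

**Lemma 2.** *For $u>0$, $c\in\mathbb R$ and $d=m(u)-c$,*

$$
-\int(y-c)^2p_x(u,y)\,dy\ \ge\ \frac{f(u)}u\Big[(H(u)-2)V(u)+H(u)d^2\Big]-2f(u)\,d\,\vartheta(u).
$$

**Proof.** Write $T=T_u$, $H=H(u)$ and $g(y)=T(y)-y$. The convexity of $W$ and (3) give, at the point $(u,y)$,

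$$
uW_x\ge W(u,y)-W(0,T(y))+gW_y=H-\ln T'+gW_y\ge H-g'+gW_y,
$$

where we used $\ln T'\le T'-1$. Multiplication by $p$ yields $-up_x\ge Hp-\partial_y(gp)$.

We multiply by $(y-c)^2$ and integrate by parts. Since $Y_u$ and $Y_0$ have all moments, $(y-c)^2gp$ is integrable, so the boundary terms vanish along suitable sequences tending to $\pm\infty$. We obtain

$$
-u\int(y-c)^2p_x(u,y)\,dy\ge f(u)\Big[H\,(V(u)+d^2)+2\,\mathbb E\big[(Y_u-c)g(Y_u)\big]\Big].
$$

The last expectation equals $\operatorname{Cov}(Y_u,T(Y_u))-V(u)-d\,u\,\vartheta(u)$. The covariance is nonnegative because $T$ is increasing. □

The second lemma controls the variation of $\vartheta$ between components.

**Lemma 3.** *For $0<u\le v$, let $L=\frac uvH(v)-H(u)\ge0$. Then*

$$
|\vartheta(v)-\vartheta(u)|\le(2+L)\,\sigma(u).
$$

**Proof.** Let $\theta=u/v$, $T=T_v$ and $S(y)=\theta y+(1-\theta)T(y)$. Then $S'\ge(T')^{1-\theta}$. By log-concavity and (3),

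$$
p(u,S(y))S'(y)\ge p(v,y)^\theta\big(p(0,T(y))T'(y)\big)^{1-\theta}=e^{(1-\theta)H(v)}p(v,y).
$$

Hence the density of $Z=S(Y_v)$ is at most $e^L$ times the density of $Y_u$. By (F3),

$$
\mathbb E|Z-m(u)|\le\sqrt{V(u)}\int_0^\infty\min\{1,e^{L+1-t}\}\,dt=(2+L)\sqrt{V(u)}.
$$

The claim follows because $\mathbb EZ-m(u)=u(\vartheta(v)-\vartheta(u))$. □

The third lemma excludes local maxima of the total risk.

**Lemma 4.** *Let the weights be as in Proposition 1, let $0<u_1\le\dots\le u_N$ and $c_1,\dots,c_N\in\mathbb R$, and put $H_k=H(u_k)$. Define*

$$
F(t)=\sum_{k=1}^Nw_k\,\mathbb P(X+tY>u_k+tc_k).
$$

*Suppose that $F'(0)=0$ and that one of the following holds:*

1. *$H_1>3+\ln(1/w)$;*
2. *$H_1>3$ and $64e^{-2H_1}<F(0)$;*
3. *$H_1>8$ and $H_N/u_N<\frac32H_1/u_1$;*
4. *$p$ is even and $H_1>6+\frac12\ln(\Lambda/w)$.*

*Then $F''(0)>0$.*

**Proof.** A subscript $k$ denotes evaluation at $u_k$. Let $d_k=m_k-c_k$ and $\beta_k=f_ku_k/H_k$. In every case, $3<H_1\le\dots\le H_N$. Differentiation under the integral gives

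$$
F'(0)=\sum_kw_kf_kd_k,\qquad F''(0)=-\sum_kw_k\int(y-c_k)^2p_x(u_k,y)\,dy.
$$

These are the standard variation formulas behind the sensitivities of value-at-risk (Gouriéroux, Laurent, & Scaillet, 2000). Since $F'(0)=0$, we have $F''(0)=\sum_kw_kQ_k(z)$ for every $z\in\mathbb R$, where

$$
Q_k(z)=-\int(y-c_k)^2p_x(u_k,y)\,dy+2f_kd_kz.
$$

Applying Lemma 2 and completing the square in $d_k$, we obtain

$$
Q_k(z)\ge\beta_k\Big[H_k(H_k-2)\sigma_k^2-(z-\vartheta_k)^2\Big]. \tag{4}
$$

For $j<k$, let $L_{jk}=u_jH_k/u_k-H_j$. Then

$$
0\le L_{jk}\le H_k-H_j,\qquad \beta_k=\beta_j\,e^{H_j-H_k}\frac{H_j}{H_j+L_{jk}}. \tag{5}
$$

*Cases 1–3.* Let $A=\sum_kw_k\beta_k$, and take $z=A^{-1}\sum_kw_k\beta_k\vartheta_k$. Then

$$
A\sum_kw_k\beta_k(z-\vartheta_k)^2=\sum_{j<k}w_j\beta_jw_k\beta_k(\vartheta_j-\vartheta_k)^2.
$$

Together with (4) and Lemma 3, this yields

$$
A\,F''(0)\ge\sum_jw_j\beta_jH_j(H_j-2)\sigma_j^2\,B_j,
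$$

where

$$
B_j=A-\sum_{k>j}w_k\beta_kE_{jk},\qquad E_{jk}=\frac{(2+L_{jk})^2}{H_j(H_j-2)}.
$$

It suffices to prove that every $B_j$ is positive. Fix $j$, and abbreviate $H=H_j$ and $L=L_{jk}$.

In Case 3, we have $L\le H/2$, so $2+L\le H-2$. Thus $E_{jk}\le1$ and $B_j\ge w_j\beta_j>0$.

For Cases 1 and 2, we use the identity

$$
E_{jk}=1-\frac2H+\frac{(H+L)(L+4-H)}{H(H-2)}.
$$

By (5) and the inequality $(L+4-H)e^{-L}\le e^{3-H}$,

$$
\beta_kE_{jk}\le\Big(1-\frac2H\Big)\beta_k+\beta_j\frac{e^{3-H}}{H-2}.
$$

Since $\sum_{k>j}w_k\beta_k\le A-w_j\beta_j$ and $\sum_{k>j}w_k\le2-w_j$, it follows that

$$
B_j\ge\max\Big\{w_j\beta_j,\frac{2A}H\Big\}-(2-w_j)\,\beta_j\frac{e^{3-H}}{H-2}. \tag{6}
$$

In Case 1, we have $e^{3-H}<w_j$ and $H-2>1+\ln(1/w_j)\ge2-w_j$. Hence (6) gives $B_j>0$.

In Case 2, log-concavity shows that $f(x)$ is at least $f(0)e^{-xH_k/u_k}$ on $[0,u_k]$, and at most this function on $[u_k,\infty)$. Integration gives

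$$
\mathbb P(X>u_k)\le\beta_k\le\frac1{e^{H_k}-1}.
$$

Therefore $A\ge F(0)>64e^{-2H}$. On the other hand,

$$
\frac H{H-2}\,\beta_je^{3-H}\le\frac{3e^3}{1-e^{-3}}\,e^{-2H}<64e^{-2H}.
$$

Again (6) gives $B_j>0$.

*Case 4.* Let $J_k=\{z:|z-\vartheta_k|\le(H_k-2)\sigma_k\}$. By (4),

$$
Q_k(z)\ge2\beta_k(H_k-2)\sigma_k^2>0\qquad\text{for }z\in J_k. \tag{7}
$$

Set $I_1=J_1$ and $I_k=\{z:Q_k(z)\ge0\}\supseteq J_k$ for $k>1$. These sets are intervals because $Q_k$ is affine. Call $k$ *near* if $H_k\le3H_1-6$. We claim that $J_j\cap I_k\ne\emptyset$ for near indices $j<k$.

If $H_k-H_j<2$, Lemma 3 gives $|\vartheta_k-\vartheta_j|\le4\sigma_j\le(H_j-2)\sigma_j$, so $\vartheta_k\in J_j\cap I_k$.

Otherwise, we apply Lemma 2 with the origin of the $x$-axis moved to $-u_j$. Since $f$ is even and $m$ is odd, the quantities $H(u_k)$ and $\vartheta(u_k)$ become $H_k-H_j\ge2$ and $z=(m_j+m_k)/(u_j+u_k)$. Thus $Q_k(z)\ge0$. With $\theta=u_j/u_k\le1$, Lemma 3 gives

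$$
|z-\vartheta_j|=\frac{|\vartheta_k-\vartheta_j|}{1+\theta}\le\frac{2+\theta H_k-H_j}{1+\theta}\,\sigma_j\le\frac{2+H_k-H_j}2\,\sigma_j\le(H_j-2)\sigma_j.
$$

This proves the claim.

Finitely many pairwise intersecting intervals have a common point, so some $z$ belongs to $I_k$ for every near $k$. For each remaining $k$, Lemma 3 and $z\in J_1$ give $|z-\vartheta_k|\le(H_1+L_{1k})\sigma_1$. By (4), (5) and $H_k>3H_1-6$,

$$
Q_k(z)\ge-\beta_1\sigma_1^2H_1H_ke^{H_1-H_k}\ge-3\beta_1\sigma_1^2H_1(H_1-2)e^{6-2H_1}.
$$

Combining this with (7) for $k=1$, we obtain

$$
F''(0)\ge2\beta_1\sigma_1^2(H_1-2)\big(w-3H_1e^{6-2H_1}\big).
$$

Finally, $H_0:=6+\frac12\ln(\Lambda/w)$ is at most $6\Lambda$. Hence $3H_1e^{6-2H_1}\le3H_0e^{6-2H_0}\le18e^{-6}w<w$. □

**Proof of Proposition 1.** The set $\mathcal C$ is a cone, and it is closed because $G$ is lower semicontinuous.

First, consider a segment $(a(t),u(t))$, $t\in[0,1]$, such that $a(0)$ and $a(1)$ are linearly independent. Write $F(t)=\sum_kw_kG(a(t),u_k(t))$. We prove the following statement.

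$(*)$ *If $G(a(t),u_k(t))\le\tau$ for all $t$ and $k$, and if $F(0),F(1)<\epsilon$, then $F<\epsilon$ on $[0,1]$.*

Suppose that $\max F\ge\epsilon$. The pair $(X,Y)=(a(0)^\top\zeta,(a(1)-a(0))^\top\zeta)$ has a log-concave density $p$. Convolve $p$ with $\mathcal N(0,I/i)$, multiply by $e^{-\|z\|^2/i}$, and normalize. The resulting densities $p_i$ are regular, converge to $p$ in $L^1$, and are even if $p$ is even.

Let $(X_i,Y_i)$ have density $p_i$. The corresponding functions $F_i$ converge uniformly to $F$. For large $i$, the function $F_i$ therefore has an interior maximizer $t_i$, at which $F_i'(t_i)=0$ and $F_i''(t_i)\le0$. Along a subsequence, $t_i\to t_*$, and $F_i(t_i)\to\max F\ge\epsilon$. By (F2), the densities of $X_i+t_iY_i$ converge uniformly to $f_{a(t_*)}$.

Let $x_0$ be a mode of $f_{a(t_*)}$ under (C1) or (C2), and let $x_0=0$ under (C3) or (C4). Consider the pair $(X_i+t_iY_i-x_0,Y_i)$ with thresholds $u_k(t_i)-x_0$, arranged in increasing order. By the definition of $\delta(\tau)$, or by Lemma 1 under (C3), the limiting thresholds are positive and the inequalities in the corresponding case of Lemma 4 hold strictly in the limit. They thus hold for large $i$. Lemma 4 then gives $F_i''(t_i)>0$, a contradiction. This proves $(*)$.

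Next, take any point of $\mathcal C$ and increase every $u_k$ by some $r>0$. Each positive tail probability strictly decreases, since it is below one and $f_a$ is positive in the interior of its support. All inequalities therefore become strict. Moreover, $G$ is continuous at the new arguments, also when $a=0$, because then $u_k+r>0$. Since $\mathcal C$ is closed, it suffices to consider segments whose endpoints satisfy all inequalities strictly and have linearly independent vectors $a(0),a(1)$.

Finally, suppose that $\max_tG(a(t),u_k(t))>\tau$ for some $k$ on such a segment. By continuity, some $r>0$ gives $\max_tG(a(t),u_k(t)+r)=\tau$, while both endpoint values remain below $\tau$. Each of (C1)–(C4) implies $\delta(\tau)<e^{-3}$, which is (C1) for a single term of weight one. Applying $(*)$ to this term with $\epsilon=\tau$ gives a contradiction. Thus all caps hold along the segment, and $(*)$ applied to the full sum shows that the segment lies in $\mathcal C$. □

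We summarize the consequence for chance constraints in the following theorem.

**Theorem 1.** *Under Assumption 1, consider an OCC, or a TCC with a symmetric kernel. If one of (C1)–(C4) holds, then (2) is a convex inner approximation of the chance constraint. If in addition $\epsilon\le\tau w$, the approximation is exact.*

**Proof.** The solutions of (2) form an affine preimage of $\mathcal C$, with $N=K$ or $N=2K$. Constraint (2a) bounds every tail probability by $\epsilon/w$, so it implies (2b) when $\epsilon\le\tau w$. □

**Remark 1.** Conditions (C2) and (C3) do not involve the weights. Under either of them, the inner approximation is convex for an arbitrary mixing law on $(\mu,s)$, with the caps imposed throughout its support. Indeed, each cap is convex. For the total risk, apply Theorem 1 to empirical mixing laws at a level $\epsilon'>\epsilon$. Then use the law of large numbers at two feasible points and their convex combination, and let $\epsilon'\downarrow\epsilon$.

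### 3.2. Selection of the cap

We now express the thresholds in terms of $w$.

**Lemma 5.** *Let $\zeta$ be $\kappa$-smooth and let $0<\eta\le1/8$. Then $\delta(\tau)<\eta$ for*

$$
\tau=\frac{\eta}{8\sqrt{\kappa\ln(\kappa/\eta)}}.
$$

**Proof.** Since $\delta$ is invariant under invertible linear maps, we may take $\Sigma=I$. Let $\|a\|=1$ and $S=a^\top\nabla W(\zeta)$. The inequality

$$
W(z-ra)\le W(z)-ra^\top\nabla W(z)+\kappa r^2/2
$$

gives $\mathbb Ee^{rS}\le e^{\kappa r^2/2}$. Integration along lines parallel to $a$ gives $f_a(u)=\mathbb E[S\,\mathbf 1\{a^\top\zeta>u\}]$.

Let $s=G(a,u)$. Jensen's inequality yields $e^{rf_a(u)/s}\le e^{\kappa r^2/2}/s$, and optimizing over $r>0$ gives $f_a(u)\le s\sqrt{2\kappa\ln(1/s)}$. A density with variance at most one has maximum at least $1/\sqrt{12}$. Hence

$$
\delta(\tau)\le\tau\sqrt{24\kappa\ln(1/\tau)}\qquad\text{for }\tau\le e^{-1/2}.
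$$

The stated $\tau$ satisfies $\ln(1/\tau)\le\frac52\ln(\kappa/\eta)$, so $\delta(\tau)\le\eta\sqrt{60}/8<\eta$. □

**Theorem 2.** *Under Assumption 1, consider an OCC, or a TCC with a symmetric kernel. Its feasible set is convex, for all locations $\mu_k$ and scales $s_k$, in each of the following cases:*

*(a) $\epsilon\le\epsilon_0$, for some $\epsilon_0>0$ depending only on the kernel and $w$;*

*(b) the kernel has exponential tails and $\epsilon\le\tau_0w$, where $\tau_0>0$ depends only on the kernel;*

*(c) the kernel is $\kappa$-smooth and*

$$
\epsilon\le\frac{w^2}{168\sqrt{\kappa\ln(21\kappa/w)}};
$$

*(d) the kernel is $\kappa$-smooth and symmetric, and*

$$
\epsilon\le\frac{w^{3/2}}{8000\sqrt\kappa\,\ln(e\kappa/w)}.
$$

**Proof.** We apply Theorem 1. Parts (a) and (b) follow from Lemma 1 with (C1) and (C3), respectively. For (c), take $\eta=w/21$ in Lemma 5 and use (C1). For (d), take $\eta=e^{-6}\sqrt{w/\Lambda}$ and use (C4). Here $\ln(\kappa/\eta)\le6\ln(e\kappa/w)$, $\Lambda\le\ln(e\kappa/w)$ and $8\sqrt6\,e^6<8000$. □

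**Remark 2.** For a symmetric kernel, Theorem 2 makes the linearized TCC-ACOPF a convex program at the stated risk levels. It also has asymptotically tight polyhedral inner approximations. Let $\mathcal C_r$ be the cone generated by the first $r$ points of a dense sequence in $\mathcal C$. The union of these cones is convex and dense in $\mathcal C$, so it contains the interior of $\mathcal C$. Suppose that the cost is continuous and that some feasible $\bar x$ is mapped into the interior of the cone of every TCC. For any feasible $x$ and $\lambda\in(0,1]$, the point $(1-\lambda)x+\lambda\bar x$ is then feasible for the approximation when $r$ is large. The optimal values therefore converge. We claim no bound on $r$.

## 4. Limits of convexity

### 4.1. Dependence on the smallest weight

The next theorem shows that the loss relative to the Gaussian threshold $w/2$ is unavoidable for bounds that are uniform over $\kappa$-smooth kernels.

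**Theorem 3.**

*(a) For every $\eta\in(0,1)$ there is $\kappa$ with the following property. For every sufficiently small $w$, there are a $\kappa$-smooth kernel on $\mathbb R^2$, a mixture with weights $w,1-w$ and unit scales, and a level $\epsilon\le w^{2-\eta}$ at which an OCC is nonconvex.*

*(b) With $w^{7/5}$ in place of $w^{2-\eta}$, the kernel can be taken symmetric, and both an OCC and a TCC are nonconvex.*

**Proof.** We truncate an exponential density to a large polygon and let the two components meet the limit near different vertices. For parameters $M>b$, define:

- for (a): $W=x+y$ and $P=\{0\le y\le bx,\ y\ge M(x-1)\}$, with $b>1$;
- for (b): $W=\max\{|x+y|,|x-\frac32y|\}$ and $P=\{|y-bx|\le b,\ |y-Mx|\le M\}$, with $\sqrt{13}/3<b<5/4$.

In both cases, $z_1=(1,0)$ is a vertex of $P$ with $W(z_1)=1$. Denote its tangent cone by $C_1$. There is another vertex $z_2$ with tangent cone $C_2=\{Mx\le y\le bx\}$, near which $W=x+y$. The value $\rho=W(z_2)$ is

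$$
\rho=\frac{M(1+b)}{M-b}\quad\text{in (a)},\qquad \rho=\frac{M+b+2bM}{M-b}\quad\text{in (b)}.
$$

Fix $b$ and $M$ so that $1+1/(\rho-1)$ exceeds $2-\eta$ in (a) and $7/5$ in (b).

Let $q_R=e^{-W}\mathbf 1_{RP}$. Since $W$ is convex and positively homogeneous, the functions $e^{RW(z_k)}q_R(Rz_k+\cdot)$ increase, as $R\to\infty$, to

$$
q^{(1)}=e^{-x}\varphi(y)\mathbf 1_{C_1},\qquad q^{(2)}=e^{-x-y}\mathbf 1_{C_2}.
$$

Here $\varphi(y)=e^{-y}\mathbf 1\{y\ge0\}$ in (a), and $\varphi(y)=e^{-\max\{y,-3y/2\}}$ in (b). Let $Y$ have density proportional to $\varphi$, with mean $m$ and standard deviation $b_0$. Then $b_0=1$ in (a) and $b_0=\sqrt{13}/3$ in (b), so $b_0<b$.

First, we obtain nonconvexity for these limits. For $h>0$ and $|t|<1/(2M)$, set $a_t=(1,t)$, $\pi_1=(-1/h,\,m+b_0)$, $\pi_2=-h(1,M)$, and

$$
g_k(t)=\int\mathbf 1\{a_t^\top(z-\pi_k)>0\}\,q^{(k)}(z)\,dz.
$$

As $h\downarrow0$,

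$$
\frac{g_1(t)}{g_1(0)}\to\gamma_1(t)=\mathbb Ee^{t(Y-m-b_0)},\qquad \frac{g_2(t)}{g_2(0)}\to\gamma_2(t)=\frac{1+Mt}{1+bt}.
$$

The first limit follows by shifting $x$ by $1/h$ and using monotone convergence. The second is a ratio of areas, since $g_2(t)$ is an integral over the triangle with vertices $0$, $\pi_2$ and $-h\gamma_2(t)(1,b)$.

At zero, the function $\gamma_1/b_0+\gamma_2/(M-b)$ has derivative zero and second derivative $2b_0-2b<0$. We can therefore fix $t_0,h,B>0$ such that

$$
(g_1+Bg_2)(\pm t_0)<(g_1+Bg_2)(0). \tag{8}
$$

Next, we smooth the densities. For $\nu\in(0,1]$, replace the indicator in $g_k$ by $\Phi\big(a_t^\top(z-\pi_k)/(\nu\|a_t\|)\big)$, where $\Phi$ is the standard normal distribution function. This factor is at most $2\Phi(a_t^\top(z-\pi_k)/2)$. The latter is integrable against $q^{(1)}$, as the substitution $x'=x+ty$ shows. It is integrable against $q^{(2)}$ because $a_t^\top z\le-|x|/2$ and $|y|\le M|x|$ on $C_2$. By dominated convergence, (8) persists for some fixed small $\nu$.

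By monotone convergence, (8) then persists for all large $R$ when $q^{(k)}$ is replaced by $e^{RW(z_k)}q_R(Rz_k+\cdot)$. Denote the resulting functions by $g_{k,R}$.

Finally, let $Z_R=\int q_R$, and let the kernel be the convolution of $q_R/Z_R$ with $\mathcal N(0,\nu^2I)$. It is log-concave, and it is symmetric in (b). Its covariance is bounded uniformly in $R\ge1$, and the Hessian of its negative log-density is at most $\nu^{-2}I$. It is thus $\kappa$-smooth with $\kappa$ independent of $R$.

Choose $\mu_k=-Rz_k-\pi_k$ and weights $w_1=w$, $w_2=1-w$, where $R$ is determined by $(1-w)e^{-\rho R}=Bwe^{-R}$. Then $R\to\infty$ as $w\downarrow0$, and

$$
\mathbb P(a_t^\top\xi>0)=Z_R^{-1}we^{-R}\,(g_{1,R}+Bg_{2,R})(t).
$$

Take $\epsilon$ strictly between the larger of the values at $\pm t_0$ and the value at zero. The vectors $a_{\pm t_0}$ satisfy $\mathbb P(a^\top\xi\le0)\ge1-\epsilon$, but their midpoint does not. Moreover,

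$$
\epsilon=O(we^{-R})=O\big(w^{1+1/(\rho-1)}\big),
$$

which gives the stated bounds for small $w$. Adding a sufficiently negative lower limit keeps both endpoints feasible and gives the TCC. □

### 4.2. Necessity of the assumptions

Neither the continuity of the marginals nor the common shape can be deleted from Theorem 2(a).

**Example 1.** Let $E$ be standard exponential, and let $Y$ be independent and uniform on $[-1,1]$. For $|t|<l$,

$$
\mathbb P(-E+tY>-l)=1-e^{-l}\,\frac{\sinh t}{t}.
$$

This function has a strict maximum at $t=0$, whose value tends to zero with $l$. A log-concave kernel with a discontinuous marginal can therefore give nonconvex OCCs at arbitrarily small risk levels.

**Example 2.** Let $X,Y$ be independent with density $e^{-|x|}/2$. For $u>0$, let $\xi$ be the equally weighted mixture of the two vectors $\big(X,\pm(Y+2X-2u+2)\big)$. These are different linear images of one symmetric kernel, and only their locations depend on $u$. With $s=t/(1+2t)$, the first component has risk

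$$
\mathbb P\big(X>u-s(Y+2)\big)=\frac{e^{-u}}2\,\frac{e^{2s}}{1-s^2}+o(t^2)=\frac{e^{-u}}2(1+2t-t^2)+o(t^2)
$$

for the limit $\xi_1+t\xi_2\le u$. The risk of the second is obtained by replacing $t$ with $-t$. The total risk is $\frac12e^{-u}(1-t^2)+o(t^2)$, which has a strict local maximum at zero. Hence no positive convexity threshold holds for all locations.

## 5. Conclusion

The low-risk convexity of mixture chance constraints does not require Gaussian or elliptical components. For OCCs, a common log-concave shape with continuous marginal densities suffices, and for TCCs it suffices that this shape is also symmetric. Over kernels of bounded curvature, the exponent of the smallest weight in the one-sided threshold is exactly 2.

Several questions remain open. For symmetric kernels, we locate the exponent only between $7/5$ and $3/2$. TCCs with asymmetric kernels are not covered. Our explicit constants are conservative, and the application to power flow concerns the linearized model. Sharper thresholds for specific kernels and compact conic formulations of (2) would be the next steps toward computation.
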